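# Optimal Posterior Rates inside the Identified Set in Lipschitz Partially Identified Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under partial identification, the posterior of the structural parameter θ is expected to approach the conditional prior on the true identified set. We study how fast this can happen, uniformly over the distribution of the data. We assume that the identified set is compact and Hausdorff-Lipschitz in a finite-dimensional parameter whose posterior contracts in mean at rate $n^{-1/2}$. Under the usual prior, a density truncated to the identified set, uniform convergence can fail altogether. With a well-chosen conditional prior, the worst-case rate in the Wasserstein distance $W_p$ is exactly $n^{-1/(2p)}$ for $1<p<\infty$. In $W_1$ it is exactly $n^{-1/2}$ for Euclidean models that are semialgebraic or, more generally, o-minimal. It is exactly $n^{-1/2}\log n$ when θ may range over any compact metric space. For general Euclidean models we place it between $(\log n/n)^{1/2}$ and $n^{-1/2}\log n$, so the root-$n$ rate is unattainable there too. The lower bounds apply to every procedure, Bayesian or not, that reports a distribution near the identified set and agrees with its own replication.

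## 1. Introduction

### 1.1 Partially identified models

In a partially identified model the data determine a parameter $\phi$, and $\phi$ confines the structural parameter θ to a set $\Theta(\phi)$. A Bayesian adds a conditional prior $\pi(\cdot|\phi)$ on that set. Liao and Simoni (2013) argue that this is a main attraction of the Bayesian approach: the posterior weights the points inside the identified set, so it always supports a decision. They use the truncated prior

$$\pi(\theta|\phi)\propto g(\theta)\,I_{\theta\in\Theta(\phi)}.\tag{1}$$

For the set $\Theta(\phi)$ they obtain a concentration rate and discuss uniformity near point identification. For θ they obtain consistency, without a rate.

**Example 1 (Missing data).** A population consists of two groups in unknown proportions $1-\theta_1$ and $\theta_1$. A survey of each group identifies its nonresponse rate, so $\phi=\mathbf E(X)$ with $X\in\{0,1\}^2$. Let $\theta_2$ be the population share of nonrespondents whose binary outcome is one. Then

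$$\Theta(\phi)=\{\theta\in[0,1]^2:\ \theta_2\le\phi_1(1-\theta_1)+\phi_2\theta_1\}.$$

This convex set is uniformly estimable at rate $n^{-1/2}$. Yet under (1) the posterior of θ does not converge uniformly (Proposition 1).

### 1.2 Aim of the paper

We ask whether the weighting inside the identified set can be learned as fast as the set itself, and which conditional prior achieves this.

The closest earlier work falls into three groups.

- *Inference for the set.* See Chernozhukov, Hong and Tamer (2007) on the frequentist side, and Kline and Tamer (2016), Liao and Simoni (2019) and Tamer and Walker (2026) on the Bayesian side.
- *The posterior of θ.* Its limit is studied by Poirier (1998), Moon and Schorfheide (2012), Gustafson (2015) and Jiang (2016). Moon and Schorfheide assume that the conditional prior is locally Lipschitz in φ. Dolera and Mainini (2020) use Lipschitz kernels to obtain Wasserstein posterior rates. Our question is whether such a stable conditional prior exists.
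- *Geometry.* Convex Euclidean sets have Lipschitz parametrizations (Aubin and Frankowska 1990, Ch. 9). For general compact sets, Chazal, Cohen-Steiner and Mérigot (2010) show that the projection of a fixed measure onto the set is 1/2-Hölder from the Hausdorff distance to $W_1$.

Our results assume that $\Theta(\phi)$ is compact and Lipschitz in a finite-dimensional φ, and that the posterior of φ contracts in mean at rate $n^{-1/2}$. The contributions are as follows.

1. For every such model we construct a conditional prior with full support whose posterior converges uniformly. The rate is $n^{-1/2}\log n$ in $W_1$ and $n^{-1/(2p)}$ in $W_p$, $p>1$.
2. For Euclidean models definable in an o-minimal structure, projecting $g$ onto the identified set, instead of truncating it, removes the logarithm. For smooth losses and smooth $g$, it does so in every Euclidean model.
3. Over their respective classes of models, these Wasserstein rates cannot be improved by any prior or any other procedure. A factor of at least $\sqrt{\log n}$ is needed in $W_1$ even in one fixed model with $\phi\in\mathbb R^2$ and $\theta\in\mathbb R^4$.
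4. There is a semialgebraic model in which no point estimator is uniformly both close to the identified set and replicable, while a posterior is. This gives a frequentist reason to report a distribution on the identified set.

The lower bounds are the main new ingredient. The upper bounds adapt known devices: successive approximation of selections (Michael 1956), random partitions (Lee and Naor 2005), projection onto constraints (Dunson and Neelon 2003), and variation bounds from tame geometry (Yomdin and Comte 2004). The use of orthogonal perturbations in the Euclidean lower bound goes back to Nash (1954).

## 2. Setup and prior specification

### 2.1 The model

The data $D_n=\{X_i\}_{i=1}^n$ are i.i.d. from $F\in\mathcal F$, and $\phi_0=\phi(F)\in\Phi$. A prior on $F$ gives a posterior $P(d\phi|D_n)$. A *conditional prior* is a probability kernel with $\pi(\Theta(\phi)|\phi)=1$ for all φ. The marginal posterior of θ is

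$$\Pi_n=\int\pi(\cdot|\phi)\,P(d\phi|D_n).$$

**Assumption H.**

- H1. $(\Theta,d)$ is a compact metric space, $\Phi\subset\mathbb R^k$ is compact, and each $\Theta(\phi)\subset\Theta$ is nonempty and closed.
- H2. $d_H(\Theta(\phi),\Theta(\phi'))\le L\|\phi-\phi'\|$ for all $\phi,\phi'$, where $d_H$ is the Hausdorff distance.

For moment inequalities $\Psi(\theta,\phi)\le0$, H2 holds if Ψ is Lipschitz in φ, uniformly in θ, and $d(\theta,\Theta(\phi))\le C\max_i\Psi_i(\theta,\phi)_+$. These are global versions of the conditions under which Liao and Simoni derive their rate for the set. Conversely, every family satisfying H has this form, with $\Psi=d(\theta,\Theta(\phi))$.

**Assumption PC.** $\ \sup_{F}\mathbf E_F\int\|\phi-\phi_0\|\,P(d\phi|D_n)\le Cn^{-1/2}$.

For example, let φ be the mean of a vector with values in a convex compact Φ of diameter Δ, and give $F$ a Dirichlet process prior of mass $\nu_0$. The posterior mean is within $\Delta\nu_0/(\nu_0+n)$ of the sample mean, and the posterior covariance has trace at most $\Delta^2/n$. So PC holds.

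A model is *Euclidean* if $\Theta\subset\mathbb R^m$ with the Euclidean distance. It is *definable* if, in addition, $\{(\phi,\theta):\theta\in\Theta(\phi)\}$ is definable in an o-minimal expansion of the real field (van den Dries 1998). This covers models written with finitely many polynomials, maxima, minima, exponentials and logarithms.

### 2.2 Two measures of accuracy

For $1\le p<\infty$, let $W_p$ be the Wasserstein distance on Θ. The *posterior risk* is

$$r_{n,p}=\sup_F\mathbf E_F\,W_p\big(\Pi_n,\pi(\cdot|\phi_0)\big).$$

If the loss is 1-Lipschitz in θ, the Bayes action under $\Pi_n$ has expected regret at most $2r_{n,1}$ under $\pi(\cdot|\phi_0)$.

The second measure involves no prior. Let $\hat\mu$ be any procedure that maps the data to a distribution on Θ, and let $D_n'$ be an independent copy of $D_n$. The *replication risk* is

$$R_{n,p}(\hat\mu)=\sup_F\mathbf E_F\Big[W_p\big(\hat\mu(D_n),\hat\mu(D_n')\big)+\Big(\int d(\theta,\Theta(\phi_0))^p\,\hat\mu(D_n')(d\theta)\Big)^{1/p}\Big].$$

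It is small when two independent studies agree and both put their mass near the identified set. Since $\pi(\cdot|\phi_0)$ is carried by $\Theta(\phi_0)$, the triangle inequality gives

$$R_{n,p}(\Pi_n)\le3r_{n,p}.\tag{2}$$

We prove upper bounds for $r_{n,p}$ and lower bounds for $R_{n,p}$.

### 2.3 Conditional priors

**Proposition 1 (Truncation).** *In Example 1, let π be given by (1) for $\phi\ne0$, with $g$ continuous and positive on $[0,1]^2$. There is $c>0$ such that $r_{n,1}\ge c$ for every $n$ and every prior on $F$.*

We consider two alternatives. Write $\mathrm{Proj}_K$ for a Borel nearest-point map onto a compact set $K$.

*Projected prior.* In a Euclidean model, draw $Z$ from a bounded, compactly supported density $g$ on $\mathbb R^m$, and set $\theta=\mathrm{Proj}_{\Theta(\phi)}Z$. On the interior of $\Theta(\phi)$ this prior has density $g$, so it keeps the relative weights of (1). The remaining mass lies on the boundary. If $g>0$ on a neighborhood of Θ, the support is all of $\Theta(\phi)$.

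*Multiscale prior.* Start from any family $\pi_0(\cdot|\phi)$ of distributions on $\Theta(\phi)$, representing the researcher's beliefs. Let $U$ be uniform on $[0,1)^k$, and let $S\ge0$ be an independent integer with $\mathbf E2^S<\infty$. Put

$$\phi^{(j)}=\mathrm{Proj}_\Phi\big(2^{-j}\lfloor2^j\phi+U\rfloor\big).$$

Draw $\theta_S\sim\pi_0(\cdot|\phi^{(S)})$, and set $\theta_{j+1}=\mathrm{Proj}_{\Theta(\phi^{(j+1)})}\theta_j$ for $j\ge S$. The prior $\pi(\cdot|\phi)$ is the law of $\lim_j\theta_j$.

## 3. Inference for θ: posterior convergence rates

Let $\psi_1(\delta)=\delta\log(e+1/\delta)$, with $\psi_1(0)=0$, and let $\psi_p(\delta)=\delta$ for $p>1$. Constants may depend on the model, the prior and $p$.

**Theorem 1 (General models).** *Let Assumption H hold.*

*(a) The multiscale prior is a well-defined conditional prior, and for every $1\le p<\infty$,*

$$W_p^p\big(\pi(\cdot|\phi),\pi(\cdot|\phi')\big)\le C\psi_p(\|\phi-\phi'\|).$$

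*It has full support on each $\Theta(\phi)$ if $\pi_0$ does and $S$ is unbounded. As the smallest value of $S$ tends to infinity, it converges to $\pi_0(\cdot|\phi)$ at every φ where $\pi_0$ is weakly continuous.*

*(b) In the Euclidean case, one can assign to every nonempty compact $K\subset\Theta$ a distribution $\mu_K$ with support $K$ such that $W_p^p(\mu_K,\mu_{K'})\le C\psi_p(d_H(K,K'))$.*

*(c) Under PC, the prior in (a) and the prior $\mu_{\Theta(\phi)}$ in (b) both satisfy*

$$r_{n,1}\le Cn^{-1/2}\log n,\qquad r_{n,p}\le Cn^{-1/(2p)}\quad(1<p<\infty),\qquad n\ge2.$$

**Theorem 2 (Projected prior).** *Consider a Euclidean model satisfying H and PC, with the projected prior.*

*(a) If the model is definable, then for every $1\le p<\infty$,*

$$W_p^p\big(\pi(\cdot|\phi),\pi(\cdot|\phi')\big)\le C\,d_H(\Theta(\phi),\Theta(\phi')),\qquad r_{n,p}\le Cn^{-1/(2p)}.$$

*(b) Let $g$ be continuously differentiable, and let $\mathcal H$ be the set of $C^2$ functions with $\|\nabla h\|\le1$ and $\|\nabla^2h\|_{\rm op}\le1$. Then, without definability,*

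$$\sup_F\mathbf E_F\sup_{h\in\mathcal H}\Big|\int h\,d\Pi_n-\int h\,d\pi(\cdot|\phi_0)\Big|\le Cn^{-1/2}.$$

Neither theorem requires the identified set to be convex, connected or of positive volume. In particular, both cover the passage to point identification, and Theorem 2(a) repairs Example 1.

## 4. Optimality of the rates

In this section $\mathcal F$ is the set of all distributions on $\Phi=[-2,2]^2$, and $\phi=\mathbf E(X)$. A Dirichlet process prior therefore satisfies PC.

**Theorem 3 (Lower bounds).** *There exist models satisfying H, not depending on $n$, for which the following bounds hold for all large $n$ and every procedure $\hat\mu$.*

*(a) In a semialgebraic model whose identified sets are unions of at most three discs in $\mathbb R^2$,*

$$R_{n,p}(\hat\mu)\ge c\,n^{-1/(2p)},\qquad1\le p<\infty.$$

*If $\hat\mu$ is always a point mass, then $R_{n,p}(\hat\mu)\ge1/8$.*

*(b) In a model where Θ is a compact set of sequences with the supremum norm,*

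$$R_{n,1}(\hat\mu)\ge c\,n^{-1/2}\log n.$$

*The same bound holds in a model with convex identified sets, where θ is a probability distribution and $d=W_1$.*

*(c) In a model with $\Theta\subset\mathbb R^4$,*

$$R_{n,1}(\hat\mu)\ge c\,(\log n/n)^{1/2}.$$

By (2), the same rates bound the posterior risk from below for all priors, including priors that depend on $n$. Under H and PC, the best rates that can be guaranteed over each class of models are therefore:

| Class of models | $W_1$ | $W_p$, $1<p<\infty$ |
|---|---|---|
| Definable | $n^{-1/2}$ | $n^{-1/(2p)}$ |
| Euclidean | between $(\log n/n)^{1/2}$ and $n^{-1/2}\log n$ | $n^{-1/(2p)}$ |
| Compact metric Θ | $n^{-1/2}\log n$ | $n^{-1/(2p)}$ |

In every row, the identified set itself is learned at rate $n^{-1/2}$.

The obstruction is easy to describe. Suppose that, as φ goes around one loop, two components of $\Theta(\phi)$ exchange places. A prior that never moves mass between components must give each of them weight 1/2. A second loop that rotates three components forces weights 1/3. A path between the loops, along which one component stays isolated, makes these requirements incompatible. Hence mass must jump. Parts (b) and (c) repeat this conflict at every scale, so that the costs of the jumps add up while the Lipschitz constant of the set stays bounded.

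## 5. Conclusions

Under H and PC, the weighting inside the identified set can always be learned uniformly, provided the conditional prior is chosen for that purpose. Truncation can fail. In definable models, projection attains the optimal worst-case rate in every $W_p$, $p<\infty$. In general, learning a distribution on the set is strictly harder than learning the set.

One case is not settled. For non-definable Euclidean models, the power of $\log n$ in the optimal $W_1$ rate is only shown to lie in $[1/2,1]$, and our lower bound requires $\dim\theta\ge4$.

## Appendix: Proofs

We use the two-point inequality: if $\hat\mu$ has expected $W_p$-error at most $R$ for targets $\mu$ and $\mu'$ under sampling laws $Q$ and $Q'$ respectively, then

$$2R\ge(1-\|Q-Q'\|_{TV})\,W_p(\mu,\mu').\tag{3}$$

It follows by integrating the triangle inequality against $\min(Q,Q')$.

### A. Proof of Proposition 1

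Compare $\phi=(\varepsilon,0)$ with $\phi=(0,\varepsilon)$. Under both, all observations are zero with probability at least $1-n\varepsilon$. As $\varepsilon\to0$, the prior marginals of $\theta_1$ converge to the densities proportional to $(1-t)g(t,0)$ and $t\,g(t,0)$. Their ratio is strictly monotone, so their means differ by some $c'>0$. Apply (3) and let $\varepsilon\to0$ to obtain $r_{n,1}\ge c'/2$. ∎

### B. Proof of Theorem 1

**(a)** We have $\|\phi^{(j)}-\phi\|\le2\sqrt k\,2^{-j}$. By H2, $d(\theta_{j+1},\theta_j)\le B2^{-j}$ with $B=3\sqrt kL$. So $\theta_j$ converges to a point $\theta_\infty\in\Theta(\phi)$, and $d(\theta_\infty,\theta_j)\le2B2^{-j}$.

Let $\delta=\|\phi-\phi'\|$. Run the two constructions with the same $(S,U)$, and with the same $\theta_S$ when the rounded vectors at level $S$ agree. The rounded vectors at level $j$ differ with probability at most $\sqrt k\,2^j\delta$. If the first difference at or after level $S$ occurs at $j>S$, the chains agree at $j-1$, so their limits are within $8B2^{-j}$. Hence

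$$\mathbf E\,d(\theta_\infty,\theta'_\infty)^p\le(\operatorname{diam}\Theta)^p\sqrt k\,\delta\,\mathbf E2^S+\sum_{j\ge1}(8B2^{-j})^p\min(1,\sqrt k\,2^j\delta)\le C\psi_p(\delta).\tag{4}$$

In particular, $\pi(\cdot|\phi)$ is continuous in φ, so it is a kernel.

Given $S=j$, every point of $\Theta(\phi)$ is within $B2^{-j}$ of $\Theta(\phi^{(j)})$, and the chain moves by at most $2B2^{-j}$. Taking $j$ large proves the claim about the support. The last claim follows from

$$W_1\big(\pi(\cdot|\phi),\pi_0(\cdot|\phi)\big)\le\mathbf E\big[2B2^{-S}+W_1\big(\pi_0(\cdot|\phi^{(S)}),\pi_0(\cdot|\phi)\big)\big].$$

**(b)** Put $h_j=\sqrt m\,2^{-j}$, and give $x\in2^{-j}\mathbb Z^m$ the weight $w_j(x)=(h_j-d(x,K))_+$. Draw $x_0$ with probabilities proportional to $w_0$. Given $x_{j-1}$, draw $x_j$ with probabilities proportional to $w_j$ among the grid points within $3h_j$ of $x_{j-1}$.

Since $d(x_{j-1},K)<2h_j$, some candidate lies within $h_j/2$ of $K$. The total weight is therefore at least $h_j/2$. The chain converges to a point of $K$, whose law we call $\mu_K$. For $\theta\in K$, every finite initial part of its sequence of nearest grid points has positive probability. So the support is $K$.

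Let $\delta=d_H(K,K')$. Each weight changes by at most δ when $K$ is replaced by $K'$, and the number of candidates is bounded uniformly in $j$. So the initial laws differ by at most $C\delta$ in total variation. From a common state, the laws of $x_j$ differ by at most $C2^j\delta$. Couple them maximally at each step and sum as in (4).

**(c)** Mixing couplings gives

$$W_p^p(\Pi_n,\pi(\cdot|\phi_0))\le\int W_p^p(\pi(\cdot|\phi),\pi(\cdot|\phi_0))\,P(d\phi|D_n).$$

Since $\psi_p$ is increasing and concave, H2, PC and Jensen's inequality give $r_{n,p}^p\le C\psi_p(Cn^{-1/2})$. ∎

### C. Proof of Theorem 2

Let Θ and the support of $g$ lie in the ball of radius $b$ about the origin. The function

$$V_K(z)=\max_{\theta\in K}\big(z^T\theta-\|\theta\|^2/2\big)=\tfrac12\big(\|z\|^2-d(z,K)^2\big)$$

is convex, and $\nabla V_K=\mathrm{Proj}_K$ almost everywhere. Let $K=\Theta(\phi)$, $K'=\Theta(\phi')$, $\delta=d_H(K,K')$ and $u=V_{K'}-V_K$. Then $|u|\le C\delta$ on the cube $Q=[-b-1,b+1]^m$.

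**(a)** Restrict $u$ to a segment crossing $Q$ parallel to the $i$th axis. These restrictions form a definable family, indexed by $\phi,\phi'$ and the other coordinates.

By the monotonicity theorem, each restriction is locally constant or locally strictly monotone outside a finite set. These exceptional sets form a definable family, so by uniform finiteness their sizes are bounded (van den Dries 1998, Ch. 3). Thus there is $N$, independent of all the indices, such that each segment splits into at most $N$ intervals on which $u$ is monotone.

Consequently $\int|\partial_iu|\,dz_i\le2NC\delta$ on each segment. By Fubini's theorem,

$$\mathbf E\|\mathrm{Proj}_KZ-\mathrm{Proj}_{K'}Z\|\le\|g\|_\infty\sum_i\int_Q|\partial_iu|\le C'\delta.$$

The bound for general $p$ follows because Θ is bounded. The rate follows as in Theorem 1(c).

**(b)** Mollify $V_K$ and $V_{K'}$. This preserves convexity, the bound $b$ on the gradients, and the bound $|u|\le C\delta$ on the support of $g$. With $V_t=V_K+tu$ for $t\in[0,1]$, integration by parts gives

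$$\frac d{dt}\int h(\nabla V_t)\,g=-\int u\,\Big[\nabla h(\nabla V_t)^T\nabla g+g\operatorname{tr}\big(\nabla^2h(\nabla V_t)\nabla^2V_t\big)\Big].$$

As $V_t$ is convex, the trace is at most $\Delta V_t$ in absolute value. Also $\int g\,\Delta V_t=-\int\nabla g^T\nabla V_t\le b\|\nabla g\|_{L^1}$. The derivative is therefore bounded by $C\delta(1+b)\|\nabla g\|_{L^1}$.

Integrate over $t$ and remove the mollification by dominated convergence. Thus $\int h\,d\pi(\cdot|\phi)$ is Lipschitz in φ, uniformly over $\mathcal H$, and PC gives the result. ∎

### D. Proof of Theorem 3

Identify $\mathbb R^2$ with $\mathbb C$. Let $\zeta=e^{i\pi/3}$ and $\Lambda=\mathbb Z+\zeta\mathbb Z$, and let $T$ be the closed triangle with vertices $0,1,\zeta$. Let $\mathcal T(r)$ be the tiling of the plane by equilateral triangles with vertex set $r\Lambda$, and let $\Gamma(r)$ be the union of its edges. Tiles that are translates of $rT$ are called *upward*.

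#### D.1 Reduction to a modulus of continuity

Define

$$\omega_p(\varepsilon)=\inf_{(\pi_\phi)}\ \sup\{W_p(\pi_\phi,\pi_{\phi'}):\ \phi,\phi'\in T,\ |\phi-\phi'|\le\varepsilon\},$$

where the infimum is over all families of distributions with $\pi_\phi(\Theta(\phi))=1$. No measurability in φ is required.

**Lemma D.1.** *Every procedure satisfies $R_{n,p}(\hat\mu)\ge\omega_p(n^{-1/2})/4$. If $\hat\mu$ is always a point mass, the infimum may be restricted to families of point masses.*

*Proof.* For $\phi\in T$, let $F_\phi$ have independent $\pm2$-valued coordinates and mean φ. In the expectation defining $R_{n,p}$ at $F_\phi$, fix a value of $D_n'$ whose conditional expectation is at most the average. Let $\pi_\phi$ be the image of $\hat\mu(D_n')$ under $\mathrm{Proj}_{\Theta(\phi)}$. Then $\mathbf E_{F_\phi}W_p(\hat\mu,\pi_\phi)\le R_{n,p}(\hat\mu)$.

The success probabilities lie in $[1/2,3/4]$, so $KL(F_\phi,F_{\phi'})\le|\phi-\phi'|^2/3$. If $|\phi-\phi'|\le n^{-1/2}$, Pinsker's inequality bounds the total variation between the two sample laws by 1/2. Now apply (3). ∎

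#### D.2 The basic correspondence

In $\mathcal T(1/9)$, take the hexagon $H_2$ formed by the six neighbors of $(2+2\zeta)/9$, and the hexagon $H_3$ formed by the six neighbors of $(5+2\zeta)/9$. Exactly one edge joins them, from $(3+2\zeta)/9$ to $(4+2\zeta)/9$. Call it the *bridge*.

Let $H$ be the resulting graph, which has 13 edges. It lies in $T$, at distance at least $\sqrt3/18$ from $\partial T$. No tile has all three of its vertices in $H$.

For $q=2,3$, list the vertices of $H_q$ cyclically as $v_{q,0},\dots,v_{q,5}$, starting at the bridge. Assign values to vertices and relations to edges as follows.

- The values at $v_{q,l}$ are the solutions of $z^q=\zeta^l$.
- Along the edge from $v_{q,l}$ to $v_{q,l+1}$ (indices mod 6), $z$ is related to $ze^{i\pi/(3q)}$.
- Along the bridge, $1$ is related to $1$, and $-1$ is related to both $e^{\pm2\pi i/3}$.
- These assignments are repeated Λ-periodically. Every other vertex has the single value $0$, which is related to all values at neighboring vertices.

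A *sheet* on a tile is a real-affine map into $\mathbb C$ whose three vertex values are pairwise related. Let $G(\phi)$ be the set of values at φ of the sheets on a tile containing φ.

Each tile has a vertex whose only value is $0$, and along each edge every value is related to some value. So every vertex value, and every related pair on an edge, extends to a sheet on each adjacent tile. Hence $G(\phi)$ does not depend on the tile chosen.

**Lemma D.2.**

*(i) $G(\phi)$ consists of at most three points of the unit disc, and $G=\{0\}$ on $\Gamma(1)$.*

*(ii) Every sheet is 32-Lipschitz, and $G$ is 32-Lipschitz for $d_H$.*

*(iii) Distinct sheets $s,s'$ on a tile satisfy $|s(\phi)-s'(\phi)|\ge d(\phi,\Gamma(1/9))$ on that tile.*

*Proof.* Part (i) is immediate. Each barycentric coordinate has gradient of norm $18/\sqrt3$, and $3\cdot18/\sqrt3<32$. This gives (ii) on each tile, and hence along every segment.

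For (iii), write $s-s'=\lambda u+\lambda'u'$, where $\lambda,\lambda'$ are barycentric coordinates and $u,u'$ are differences of vertex values. Each of $u,u'$ is zero or has modulus at least $\sqrt3$, and they are not both zero. Inspection of the relations shows that $\operatorname{Re}(u\overline{u'})\ge0$. So $|s-s'|\ge\min(\lambda,\lambda')$, which is at least the distance to the boundary of the tile. ∎

**Lemma D.3 (Forced jumps).** *Split each edge of $H$ into $N\ge2$ equal steps. At each subdivision point $x$, let $\nu_x$ be a distribution on the closed 1/4-neighborhood of $G(x)$. For each step $\{x,x'\}$, let $(Y,Y')$ be any coupling of $\nu_x$ and $\nu_{x'}$. Then*

$$\sum_{\rm steps}P(|Y-Y'|>1/2)\ge1/6.$$

*Proof.* Let $s$ be any sheet along a hexagon edge, or the sheet $s\equiv1$ along the bridge. Then $s(x)$ is at distance at least 3/2 from the rest of $G(x)$. On a hexagon the distance is at least $\sqrt3\cos(\pi/12)$, and on the bridge the other values have real part at most $-1/2$.

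So each point of the support of $\nu_x$ is either within 1/4 of $s(x)$ or at distance at least 5/4 from it. Let $w_s(x)$ be the mass of the first kind. Over one step, $s$ moves by at most $|e^{i\pi/6}-1|/N<1/2$. Hence, if $|Y-Y'|\le1/2$, then $Y$ and $Y'$ are of the same kind. This gives

$$|w_s(x)-w_s(x')|\le P(|Y-Y'|>1/2).$$

Let $\Sigma_2,\Sigma_3,\Sigma_b$ be the sums of the right side over $H_2$, $H_3$ and the bridge. One circuit of $H_q$ carries a root $z$ to $ze^{2\pi i/q}$. So the masses near the $q$ roots at $v_{q,0}$, which add to one, differ pairwise by at most $\Sigma_q$. The mass near the root $1$ is therefore within $\Sigma_q$ of $1/q$.

Following the sheet $s\equiv1$ across the bridge gives $\frac12-\frac13\le\Sigma_2+\Sigma_b+\Sigma_3$. ∎

**Lemma D.4.** *There is an absolute constant $c_0>0$ with the following property. Let $\delta=1/(9N)$ for an integer $N\ge2$. For each vertex $x$ of $\mathcal T(\delta)$ interior to $T$, let $\nu_x$ be a distribution on $G(x)$. Choose a coupling on each edge joining two such vertices. Then*

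$$\sum_{\rm edges}P(|Y-Y'|>1/2)\ge c_0/\delta.$$

*Proof.* At least $(256\delta)^{-2}$ points $t\in\delta\Lambda$ satisfy $|t|\le1/128$. For each of them, $H+t$ is interior to $T$, and $G(x+t)$ lies within 1/4 of $G(x)$. So Lemma D.3 applies to the distributions $\nu_{x+t}$.

A given edge is a step of $H+t$ for at most $13N$ values of $t$. The sum is therefore at least $(256\delta)^{-2}/(78N)$, which is a constant multiple of $1/\delta$. ∎

Below, $(\pi_\phi)$ is an arbitrary family as in the definition of $\omega_p$. On each edge $e=\{\phi,\phi'\}$, we let $(\theta,\theta')$ be an optimal coupling of $\pi_\phi$ and $\pi_{\phi'}$.

#### D.3 Part (a)

Let $\Theta(\phi)$ be the closed 1/4-neighborhood of $G(\phi)$. On Φ this family is semialgebraic and satisfies H.

Take $N=\max(2,\lceil\sqrt n/9\rceil)$, so each step has length at most $n^{-1/2}$. By Lemma D.3, one of the $13N$ steps has $P(|\theta-\theta'|>1/2)\ge1/(78N)$. Hence

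$$\omega_p(n^{-1/2})\ge\tfrac12(78N)^{-1/p}.$$

For point masses, that step has $W_p>1/2$. Lemma D.1 gives both claims. ∎

#### D.4 Part (b)

Let $\Theta=\{(z_j)_{j\ge0}:z_j\in\mathbb C,\ |z_j|\le2^{-j}\}$, with the supremum norm, and let

$$\Theta(\phi)=\prod_{j\ge0}2^{-j}G(2^j\phi).$$

Each factor is 32-Lipschitz, so H holds.

Fix $J\ge1$ and $\delta=2^{-J}/9$. Sums over $e$ run over the edges of $\mathcal T(\delta)$ in $T$, of which there are at most $3\delta^{-2}$.

For $j<J$, the triangle $T$ contains at least $4^j/2$ upward tiles of side $2^{-j}$. On each, apply Lemma D.4, after rescaling, to $2^j$ times the $j$th coordinate of θ. The rescaled mesh is $2^j\delta$, and different tiles use different edges. Therefore

$$\sum_eP\big(\|\theta-\theta'\|>2^{-j-1}\big)\ge\frac{4^j}2\cdot\frac{c_0}{2^j\delta}.$$

If $0<t_{j+1}\le t_j/2$ for all $j$, then

$$\sum_jt_j\,I_{x>t_j}\le2x\qquad(x\ge0).\tag{5}$$

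Multiply the preceding bound by $2^{-j-1}$, sum over $j<J$, and use (5). We obtain $\sum_eW_1(\pi_\phi,\pi_{\phi'})\ge c_0J/(8\delta)$. So some edge has $W_1\ge c_0J\delta/24$.

Choosing the least $J$ with $\delta\le\varepsilon$ gives $\omega_1(\varepsilon)\ge c\,\varepsilon\log(1/\varepsilon)$ for small ε. Lemma D.1 proves the first claim.

For the convex model, replace Θ by its space of distributions, with the metric $W_1$. Replace $\Theta(\phi)$ by the convex set of distributions carried by it. Projection shows that H2 still holds. The barycenter of a law on this convex set is carried by $\Theta(\phi)$, and taking barycenters does not increase $W_1$. So the new model has a modulus $\omega_1$ at least as large as the old one. ∎

#### D.5 Part (c)

In four dimensions we cannot give each scale its own coordinates. Instead, we place each copy of $G$ orthogonally to the derivative accumulated so far.

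**Step 1: a construction of depth $J$.** Fix $J\ge1$, and put $M=9000$, $r_j=M^{-j}$ and $\alpha=J^{-1/2}$. A *$j$-cell* is a tile of $\mathcal T(r_j)$ contained in $T$. Call a $j$-cell σ *free* if

$$d\big(\sigma,\Gamma(r_i/9)\big)\ge16^{j-i}r_j\qquad\text{for all }0\le i<j.$$

We attach to each $j$-cell σ, $j\le J$, a finite family $\mathcal A(\sigma)$ of affine maps $\sigma\to\mathbb R^4$. Start with $\mathcal A(T)=\{0\}$. Let $\sigma'$ be a $(j+1)$-cell inside σ.

If σ is not free, $\mathcal A(\sigma')$ consists of the restrictions of the maps in $\mathcal A(\sigma)$.

If σ is free, choose for each $f\in\mathcal A(\sigma)$ a linear isometry $E_f:\mathbb R^2\to\mathbb R^4$ whose range is orthogonal to that of $Df$. This is possible because $Df$ has rank at most two. The same $E_f$ is used throughout σ. Let $\mathcal A(\sigma')$ consist of the maps

$$\phi\mapsto f(\phi)+\alpha r_jE_f\,s(\phi/r_j),\tag{6}$$

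where $f\in\mathcal A(\sigma)$ and $s$ is a sheet on the tile of $\mathcal T(1/9)$ containing $\sigma'/r_j$.

Put $K_j(\phi)=\{f(\phi):f\in\mathcal A(\sigma)\}$ for a $j$-cell $\sigma\ni\phi$. By induction, this does not depend on σ. For two cells with the same parent, this follows because $G$ is well defined. For two cells with different parents, φ lies on the parents' boundaries, where the added term in (6) vanishes. For the same reason, $K_J=\{0\}$ on $\partial T$.

By orthogonality, each application of (6) increases $\|Df\|_{\rm op}^2$ by at most $32^2\alpha^2$. Since $J\alpha^2=1$, all the maps are 32-Lipschitz. Hence $K_J$ is 32-Lipschitz for $d_H$. Its values lie in the ball of radius 2.

**Step 2: many cells are free.** For $i\ge0$, the points within distance ρ of $\Gamma(r_i/9)$ occupy at most a fraction $63\rho/r_i$ of $T$. A non-free $j$-cell lies within $2\cdot16^{j-i}r_j$ of $\Gamma(r_i/9)$ for some $i<j$. So the fraction of non-free cells is at most

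$$126\sum_{l\ge1}(16/M)^l<1/4.$$

At least half of the $r_j^{-2}$ cells are upward. Hence at least $r_j^{-2}/4$ are both free and upward.

**Step 3: separation.** We claim that, on a free $j$-cell σ, distinct maps $f,f'\in\mathcal A(\sigma)$ satisfy

$$\|f(\phi)-f'(\phi)\|\ge13\,\alpha r_j,\qquad\phi\in\sigma.\tag{7}$$

Let $i<j$ be the first level at which their constructions use different sheets, and put $D=d(\phi,\Gamma(r_i/9))$. At that level they use the same isometry. By Lemma D.2(iii), their level-$i$ terms differ by at least $\alpha D$.

A term at a level $l$ with $i<l<j$ is present only if the $l$-cell containing σ is free. In that case its norm is at most $\alpha r_l\le\alpha D\,16^{-(l-i)}$. Thus

$$\|f(\phi)-f'(\phi)\|\ge\alpha D(1-2/15).$$

Since σ is free, $D\ge16r_j$, and (7) follows.

**Step 4: jumps at every level.** Let $\delta=M^{-\ell}$ for an integer $\ell\ge2J$. For $j<J$ we then have $32\delta\le\alpha r_j/8$, and $r_j/(9\delta)$ is an integer greater than one. Let $\pi_\phi$ be carried by $K_J(\phi)$.

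Fix a free upward $j$-cell σ with $j<J$. For φ interior to σ, each $\theta\in K_J(\phi)$ can be written as

$$\theta=f(\phi)+\alpha r_jE_fy+\xi,\qquad f\in\mathcal A(\sigma),\quad y\in G(\phi/r_j),\quad\|\xi\|\le\frac{\alpha r_j}{M-1}.$$

Fix one such representation for each pair $(\phi,\theta)$.

Let $\phi,\phi'$ be neighboring vertices of $\mathcal T(\delta)$ interior to σ, and suppose $\|\theta-\theta'\|\le\alpha r_j/4$. Then

$$\|f(\phi)-f'(\phi)\|\le\alpha r_j\Big(\frac14+\frac18+2+\frac2{M-1}\Big),$$

so (7) forces $f=f'$. It follows that $|y-y'|\le\frac14+\frac18+\frac2{M-1}<\frac12$.

Apply Lemma D.4 to the laws of $y$, with rescaled mesh $\delta/r_j$, and sum over the free upward cells. This gives

$$\sum_eP\big(\|\theta-\theta'\|>\alpha r_j/4\big)\ge\frac{r_j^{-2}}4\cdot\frac{c_0r_j}\delta.$$

Multiply by $\alpha r_j/4$, sum over $j<J$, and use (5). We obtain $\sum_eW_1(\pi_\phi,\pi_{\phi'})\ge c_0\alpha J/(32\delta)$. So some pair at distance δ satisfies

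$$W_1(\pi_\phi,\pi_{\phi'})\ge c_0\sqrt J\,\delta/96.\tag{8}$$

**Step 5: one model for all $n$.** The triangles $T_b=2^{-b}(1+T)$, $b\ge1$, lie in $T$ and have disjoint interiors. On $T_b$, set

$$\Theta(\phi)=2^{-b}K_J(2^b\phi-1),$$

using the construction of depth $J=2^b$. Elsewhere in Φ, set $\Theta(\phi)=\{0\}$. Each piece equals $\{0\}$ on its boundary, so the whole family is 32-Lipschitz and satisfies H.

For small ε, let $b$ be the largest integer with $2^{-b}M^{-2^{b+1}}\ge\varepsilon$. Then $J=2^b\ge c\log(1/\varepsilon)$. Let $\ell$ be the least integer with $2^{-b}M^{-\ell}\le\varepsilon$. Then $\ell\ge2J$ and $2^{-b}M^{-\ell}>\varepsilon/M$.

Rescaling (8) to $T_b$ gives

$$\omega_1(\varepsilon)\ge c\,\varepsilon\sqrt{\log(1/\varepsilon)}.$$

Lemma D.1 completes the proof. ∎

## References

Aubin, J.-P. and Frankowska, H. (1990). *Set-Valued Analysis*. Birkhäuser.

Chazal, F., Cohen-Steiner, D. and Mérigot, Q. (2010). Boundary measures for geometric inference. *Foundations of Computational Mathematics* 10.

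Chernozhukov, V., Hong, H. and Tamer, E. (2007). Estimation and confidence regions for parameter sets in econometric models. *Econometrica* 75.

Dolera, E. and Mainini, E. (2020). Lipschitz continuity of probability kernels in the optimal transport framework. arXiv:2010.08380.

Dunson, D. and Neelon, B. (2003). Bayesian inference on order-constrained parameters in generalized linear models. *Biometrics* 59.

Gustafson, P. (2015). *Bayesian Inference for Partially Identified Models*. CRC Press.

Jiang, W. (2016). On limiting distribution of quasi-posteriors under partial identification. arXiv:1610.01747.

Kline, B. and Tamer, E. (2016). Bayesian inference in a class of partially identified models. *Quantitative Economics* 7.

Lee, J. R. and Naor, A. (2005). Extending Lipschitz functions via random metric partitions. *Inventiones Mathematicae* 160.

Liao, Y. and Simoni, A. (2013). Semiparametric Bayesian partially identified models based on support function. ESEM presentation, Gothenburg; arXiv:1212.3267.

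Liao, Y. and Simoni, A. (2019). Bayesian inference for partially identified smooth convex models. *Journal of Econometrics* 211.

Michael, E. (1956). Continuous selections I. *Annals of Mathematics* 63.

Moon, H. R. and Schorfheide, F. (2012). Bayesian and frequentist inference in partially identified models. *Econometrica* 80.

Nash, J. (1954). $C^1$ isometric imbeddings. *Annals of Mathematics* 60.

Poirier, D. (1998). Revising beliefs in nonidentified models. *Econometric Theory* 14.

Tamer, E. and Walker, C. D. (2026). Nonparametric Bayesian inference for partially identified discrete response models. arXiv:2608.25814.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

Yomdin, Y. and Comte, G. (2004). *Tame Geometry with Application in Smooth Analysis*. Springer.
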